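\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{pstatement}{Problem Statement}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{^{\top}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}

\title{Hard Input Bounds as Random Variance Bounds:\\ LQG Control over Erasure Channels up to Plant-Independent Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal average quadratic cost of a linear Gaussian plant with a hard input bound $U$, controlled over Bernoulli sensor and control channels, up to rescaling $U$ and the cost by constants that depend only on the numbers of states and inputs. The answer is the expected cost of an LQG problem with a delay and a root-mean-square input bound, both drawn at random. The delay is the age of the actuator's information, and the bound is $U/(1+|g|)$ with $g$ standard normal. The result covers every stabilizable plant of spectral radius at most one, Jordan blocks included. It assumes a positive definite state weight, a stationary Kalman filter at the sensor, acknowledgements, and packets and an actuator buffer of unlimited size. The upper bound is attained by routing each innovation to one of a sequence of Riccati controllers. Such a policy also comes within a factor $1+\varepsilon$ of the optimal cost if its actuator is larger by a factor depending only on $\varepsilon$, the dimensions and the transmission probabilities. The constants come from quantifier elimination and are not evaluated.
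\end{abstract}

\section{Introduction}

A controller that works over a network must cope with noise, lost packets and actuators of limited strength. Without the last constraint, the optimal controller is given by Riccati equations \cite{GHM}. With it, no closed form is known, and stochastic predictive control replaces the problem by an optimization over a restricted class of policies. Mishra, Chatterjee and Quevedo \cite{MCQ} carried this out for noisy measurements and two erasure channels. Building on \cite{Ramponi,CRHL,Hokayem}, they showed that their controller keeps every stabilizable, Lyapunov stable plant mean-square bounded, however small the input bound and the transmission probabilities.

That result leaves open how small the mean square can be made, and whether any simple controller comes close. Existing analyses of predictive control give stability and upper bounds on the cost \cite{CL,Lei}, or near-optimality when inputs are unconstrained \cite{Shin}. Statistical linearization \cite{WC,GKM} gives approximate designs. Replacing the hard bound by a variance bound gives a computable lower bound \cite{WB}, but this can be too small by an arbitrary factor for plants with two states, even after the bound is rescaled (Section~\ref{s:example}). We know of no earlier upper and lower bounds that match uniformly over plants. For Jordan blocks on the unit circle, even finiteness of the optimal cost is recorded as open in \cite{CRHL,MCQ}.

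In this article we show that the variance relaxation becomes accurate once it is randomized. Let $J^*(U)$ be the optimal cost under the hard bound $U$. Let $L(\sigma,D)$ be the optimal LQG cost with input variance at most $\sigma^2$ and a constant delay of $D$ steps. Under assumptions (A1)--(A4) below,
\[
\kappa^{-1}\Phi(\kappa U)\le J^*(U)\le \kappa\,\Phi(U/\kappa),\qquad
\Phi(U)=\EE\Bigl[L\Bigl(\frac{U}{1+|g|},\Delta\Bigr)\Bigr].
\]
Here $g$ is standard normal, $\Delta$ is the age of the actuator's information, and $\kappa$ depends only on the numbers of states and inputs. In particular, $\kappa$ is unaffected by the poles and zeros, by near-uncontrollability, by the weights and the noise covariances, and by the loss probabilities. Our contributions are these:
\begin{itemize}[leftmargin=*]
\item We prove an explicit lower bound on the cost of every causal strategy, obtained from a single Riccati equation (Proposition~\ref{p:converse}).
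\item We introduce policies that obey the hard bound on every sample path and whose cost is bounded by a weighted sum of LQG costs. They yield the formula above (Theorem~\ref{t:main}).
\item We show that an actuator margin independent of the plant lets such a policy reach $1+\varepsilon$ times the constrained optimum (Theorem~\ref{t:eps}). This margin depends on $\varepsilon$, the dimensions and the channels.
\item As a by-product, for Gaussian noise and unlimited packets, we obtain mean-square boundedness for every positive input bound with arbitrary Jordan blocks on the unit circle (Corollary~\ref{c:msb}).
\end{itemize}

Several ingredients have precedents. Families of LQ gains are standard in control under saturation \cite{WrB,LSS}. The state is split among linear gains in \cite{Bacic}. The closest construction we know is that of Yu and Ho \cite{YuHo}, who blend linear closed loops by splitting the disturbance according to its size. Our admission test is in the spirit of reference governors \cite{GKT}. Turning a random delay into a constant one goes back to \cite{LuckRay}, and buffering input sequences is packetized predictive control \cite{QN}. The lower bound uses a Hankel operator estimate of Boyd and Doyle \cite{BD}. The proof of Lemma~\ref{l:three} contains a Bernstein inequality for algebraic functions, of the kind studied in \cite{RY}.

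Section~\ref{s:problem} states the problem, and Section~\ref{s:setup} describes the benchmark, the policies and the protocol. Sections~\ref{s:opt} and~\ref{s:stab} contain the results on optimality and stability. Section~\ref{s:example} gives an example and Section~\ref{s:epi} concludes. The longer proofs are in the Appendix.

\subsection*{Notation}
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{v}_P^2=v\T Pv$, $\xi_+=\max\{\xi,0\}$, and $\preceq$ for the semidefinite order. The letter $g$ denotes a standard normal variable independent of everything else, and $\psi(\ell):=\EE(|g|-\ell)_+^2$. Integrating $e^{-(\ell+y)^2/2}\ge e^{-\ell^2}e^{-y^2}$ over $y\ge0$ gives
\begin{equation}\label{e:gauss}
\PP(|g|\ge \ell)\ge e^{-\ell^2}/\sqrt2,\qquad \psi(\ell)\ge e^{-\ell^2}/3\qquad(\ell\ge0).
\end{equation}

\section{Problem Statement}\label{s:problem}

The plant is
\begin{equation}\label{e:plant}
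x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+\varsigma_t,\qquad t=0,1,\dots,
\end{equation}
where $x_t\in\R^d$ and $u_t\in\R^m$ is the input actually applied. In each slot the sensor sends a packet to the controller, and then the controller sends one to the actuator. These arrive if $s_t=1$ and $\nu_t=1$, respectively. We assume the following.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item The pair $(A,B)$ is stabilizable and $A$ has spectral radius at most one. The cost weights satisfy $Q\succ0$ and $R\succeq0$.
\item The vectors $x_0$, $w_t\sim N(0,\Sigma_w)$ and $\varsigma_t\sim N(0,\Sigma_\varsigma)$ are independent, centred and Gaussian, and $(A,\Sigma_w^{1/2})$ is controllable. Either $y_t=x_t$, or $(A,C)$ is observable and $\Sigma_\varsigma\succ0$. The covariance of $x_0$ is the stationary prediction covariance of the Kalman filter.
\item The sequences $(s_t)_{t\in\mathbb Z}$ and $(\nu_t)_{t\in\mathbb Z}$ are i.i.d.\ Bernoulli with means $p_s,p_c\in(0,1]$. They are independent of each other and of the vectors in (A2).
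\item The sensor knows the past applied inputs, and the controller receives acknowledgements from the actuator. The actuator learns about the plant only through packets. Packets and the actuator buffer have unlimited size.
\end{enumerate}
This is the architecture of \cite{MCQ}, with no restriction on the protocol or on the Jordan structure of $A$. Eigenvalues outside the unit circle are excluded because bounded inputs cannot stabilize them \cite{CRHL}.

A \emph{strategy} is any causal, possibly randomized, set of rules for the three nodes. It is \emph{$U$-admissible} if $\norm{u_t}_\infty\le U$ almost surely for all $t$.

\begin{pstatement}
Under (A1)--(A4), determine the least long-run average of $\EE[\norm{x_t}_Q^2+\norm{u_t}_R^2]$ over $U$-admissible strategies, and construct a strategy that approaches it, with guarantees that do not depend on the plant.
\end{pstatement}

\section{Setup}\label{s:setup}

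\subsection{Kalman filter and cost}
The estimate at the sensor satisfies
\begin{equation}\label{e:filter}
\hat x_{t+1}=A\hat x_t+Bu_t+e_{t+1},\qquad \hat x_0=e_0 .
\end{equation}
Here $e_t$ is the Kalman gain times the output innovation $\iota_t$, and we also call $e_t$ an innovation. The $\iota_t$ are i.i.d.\ and do not depend on the strategy. We have $e_t\sim N(0,\Sigma)$, and we leave aside the trivial case $\Sigma=0$. The filter error is orthogonal to $\hat x_t$ and adds a fixed nonnegative amount to the cost. We therefore define
\[
c_t:=\norm{\hat x_t}_Q^2+\norm{u_t}_R^2,\qquad
J^*(U):=\inf_{U\text{-admissible}}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\EE c_t .
\]
Both theorems below remain true if that fixed amount is added to all the costs.

\subsection{Age of information}
Call a window of consecutive slots \emph{open} if it contains $j\le j'$ with $s_j=\nu_{j'}=1$. Define the age and the delivery delay by
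\[
\Delta_t:=\min\{D\ge0:[t-D,t]\text{ is open}\},\qquad
\delta_t:=\min\{D\ge0:[t,t+D]\text{ is open}\}.
\]
The sequence $t-\Delta_t$ is nondecreasing. By induction on $t$, under any strategy $u_t$ is a function of the channel variables, the strategy's own randomization, and $(\iota_j)_{j\le t-\Delta_t}$.

Each of the events $\{\Delta_t\ge D\}$ and $\{\delta_t\ge D\}$ says that a window of $D$ slots is not open. So all $\Delta_t$ and $\delta_t$ have the law of one variable $\Delta$, and we put $S(D):=\PP(\Delta\ge D)$. A window that is not open splits into two independent windows that are not open. Hence
\begin{equation}\label{e:sub}
S(D+D')\le S(D)S(D').
\end{equation}
In particular $\Delta$ has exponentially decaying tails.

\subsection{Variance-constrained benchmark}
For $r>0$, let $P_r\succeq Q$ be the positive definite solution of the control Riccati equation with weights $(Q,R+rI)$. Put $H_r:=R+rI+B\T P_rB$, $K_r:=-H_r^{-1}B\T P_rA$ and $A_r:=A+BK_r$. Then $A_r$ is Schur stable, and
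\begin{equation}\label{e:ric}
\begin{aligned}
A\T P_rA_r&=P_r-Q, & B\T P_rA_r&=-(R+rI)K_r,\\
A\T P_rA&=P_r-Q+K_r\T H_rK_r,\quad & A_r\T P_rA_r&=P_r-Q-K_r\T(R+rI)K_r .
\end{aligned}
\end{equation}
Since $x\T P_rx$ is a minimal LQ cost, $P_r$ is nondecreasing in $r$ and $P_r/r$ is nonincreasing.

Let $\Sigma_D:=\sum_{j<D}A^j\Sigma (A^j)\T$. The optimal LQG cost with these weights and a constant delay $D$ is
\begin{equation}\label{e:a}
a(r,D):=\tr(Q\Sigma_D)+\tr\bigl(P_rA^D\Sigma(A^D)\T\bigr)=\tr(P_r\Sigma)+\tr(K_r\T H_rK_r\Sigma_D).
\end{equation}
The second form follows from \eqref{e:ric} by telescoping, and shows that $a$ is nondecreasing in $D$. Define
\begin{equation}\label{e:L}
L(\sigma,D):=\sup_{r>0}\bigl[a(r,D)-r\sigma^2\bigr],\qquad
\Phi(U):=\EE\Bigl[L\Bigl(\frac{U}{1+|g|},\Delta\Bigr)\Bigr].
\end{equation}
By Lagrange duality, $L(\sigma,D)$ is the optimal cost with delay $D$ when the average of $\EE\norm{u_t}^2$ is at most $\sigma^2$; see \cite{MWT}. Our proofs use only the formula \eqref{e:L}.

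\begin{lemma}\label{l:basic}
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item There is $\vartheta\ge1$, depending only on $d$, such that $a(r,D')\le\vartheta\,a(r,D)$ for all $r>0$, $D\ge d$ and $D'\le24D$.
\item $0<\Phi(U)<\infty$ for every $U>0$.
\end{enumerate}
\end{lemma}
The Appendix contains the proof of Lemma~\ref{l:basic}.

\subsection{Routed innovation feedback policy}
The policies of \cite{Hokayem,MCQ} saturate each innovation and apply linear gains to the result. We leave the innovation intact and choose which linear controller receives it.

A \emph{layer} $i$ consists of a multiplier $r_i>0$, an integer delay $D_i\ge0$ and a tolerance $\lambda_i\ge0$. Let $\Gamma_i$ solve $\Gamma_i=A_{r_i}\Gamma_iA_{r_i}\T+A^{D_i}\Sigma(A^{D_i})\T$, and put
\[
v_i:=\tr(K_{r_i}\Gamma_iK_{r_i}\T),\qquad
J_i:=\tr(Q\Sigma_{D_i})+\tr\bigl((Q+K_{r_i}\T RK_{r_i})\Gamma_i\bigr).
\]
These are the input variance and the cost of the layer acting alone. By \eqref{e:ric},
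\begin{equation}\label{e:split}
J_i+r_iv_i=a(r_i,D_i).
\end{equation}
On the range of $\Gamma_i$ we use the norm $|\xi|_i:=\min\{\norm{y}:\Gamma_i^{1/2}y=\xi\}$.

A \emph{routed policy} has countably many layers. Each value of $\delta_t$ determines an ordered list of them. The innovation $e_t$ goes to the first layer $i$ on that list for which $\delta_t\le D_i$ and
\begin{equation}\label{e:test}
|A_{r_i}\xi^i_{t-1}|_i^2+|A^{D_i}e_t|_i^2\le8(d+\lambda_i).
\end{equation}
We set $\chi^i_t=1$ for that layer and $\chi^i_t=0$ for the others. The layer states and the input are
\begin{equation}\label{e:policy}
\xi^i_t=A_{r_i}\xi^i_{t-1}+\chi^i_tA^{D_i}e_t,\qquad
u_t=\sum_iK_{r_i}\xi^i_{t-D_i},
\end{equation}
with $\xi^i_t=0$ for $t<0$. The test \eqref{e:test} is even in $e_t$. This keeps the layers uncorrelated although the routing is nonlinear.

\begin{lemma}\label{l:route}
Every routed policy has the following properties.
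\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item $\norm{u_t}\le4\sum_i\sqrt{(d+\lambda_i)v_i}$ almost surely for all $t$.
\item Let $F^i_t$ be the event that \eqref{e:test} fails. Conditionally on the channel variables, $\PP(F^i_t)\le e^{-\lambda_i}$ and $\EE[e_te_t\T\mathbf 1_{F^i_t}]\preceq e^{-\lambda_i}\Sigma$.
\item Suppose that every innovation is almost surely routed, and that $\EE[\chi^i_te_te_t\T]\preceq\pi_i\Sigma$ for all $i$ and $t$. Then $\sup_t\EE c_t\le\sum_i\pi_iJ_i$.
\end{enumerate}
\end{lemma}
The Appendix contains the proof of Lemma~\ref{l:route}.

\subsection{Transmission protocol}
At time $t$ the sensor sends $e_0,\dots,e_t$. The controller takes each $e_j$ that it holds and that no acknowledged packet has yet accounted for, and provisionally sets $\delta_j=t-j$. It routes these innovations in order. It then sends the sequence $u_t,u_{t+1},\dots$ that \eqref{e:policy} produces if nothing further is routed; finitely many vectors and gains describe this sequence. If the packet arrives, it overwrites the buffer and the routing becomes final. Otherwise the routing is discarded and the actuator continues with its buffer, which initially holds zeros.

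An innovation $e_j$ affects $u_t$ in \eqref{e:policy} only if $t\ge j+D_i\ge j+\delta_j$. So this protocol implements \eqref{e:policy} exactly.

\section{Optimality}\label{s:opt}

We begin with the lower bound.

\begin{proposition}\label{p:converse}
Under (A1)--(A4), for all $U,r>0$ and all integers $D\ge0$,
\begin{equation}\label{e:converse}
J^*(U)\ge S(D)\,\EE\Bigl(\frac{\sqrt{a(r,D)}}{2d}\,|g|-\sqrt{rm}\,U\Bigr)_+^2 .
\end{equation}
Consequently, for every $\ell>0$,
\begin{equation}\label{e:converse2}
S(D)\,L\bigl(2d\sqrt m\,U/\ell,\,D\bigr)\le12d^2e^{\ell^2}J^*(U).
\end{equation}
\end{proposition}

Thus a good strategy under a hard bound forces the existence of a whole sequence of linear controllers. For each $\ell$ there is one whose input is of order $U/\ell$ and whose cost is of order at most $e^{\ell^2}J^*(U)$. A routed policy can afford such a controller if it uses it rarely enough.

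One difficulty remains. With $\ell=2^k$, each layer may use a fixed fraction of the actuator range, and there are infinitely many layers. The next lemma shows that $P_r/r$ consists of boundedly many stretches on which it decays like a power and then levels off. As a result, the ranges used by the layers are summable, uniformly over plants.

\begin{lemma}\label{l:three}
There are $\kappa_0\ge1$ and $\gamma\in(0,1]$, depending only on $d$ and $m$, with the following property. For every stabilizable $(A,B)$, $Q\succ0$ and $R\succeq0$, the half-line $(0,\infty)$ can be partitioned into at most $\kappa_0$ intervals such that, whenever $r_1\le r\le r_2$ lie in the same interval,
\[
\frac{P_r}{r}\preceq\kappa_0\Bigl[\frac{P_{r_2}}{r_2}+\Bigl(\frac{r_1}{r}\Bigr)^{\gamma}\frac{P_{r_1}}{r_1}\Bigr].
\]
\end{lemma}

We can now state the main results.

\begin{theorem}\label{t:main}
There is $\kappa\ge1$, depending only on $d$ and $m$, such that under (A1)--(A4),
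\[
\kappa^{-1}\Phi(\kappa U)\le J^*(U)\le\kappa\,\Phi(U/\kappa)\qquad\text{for every }U>0 .
\]
More precisely, for every $U>0$ there is a routed policy with $\norm{u_t}\le\kappa U$ and $\EE c_t\le\kappa\,\Phi(U)$ for all $t$.
\end{theorem}

\begin{theorem}\label{t:eps}
For every $\varepsilon>0$ there is $\kappa_\varepsilon$, depending only on $\varepsilon,d,m,p_s$ and $p_c$, with the following property. Under (A1)--(A4), for every $U>0$ there is a routed policy with
\[
\norm{u_t}\le\kappa_\varepsilon U\quad\text{and}\quad \EE c_t\le(1+\varepsilon)J^*(U)\qquad\text{for all }t.
\]
\end{theorem}

The four statements of this section are proved in the Appendix. The policies are specified there in terms of Riccati solutions and $\Phi$, so their design needs no knowledge of $J^*$.

\section{Stability}\label{s:stab}

\begin{corollary}\label{c:msb}
Under (A1)--(A4), for every $U>0$ there is a $U$-admissible routed policy with $\sup_t\EE\norm{x_t}^2<\infty$. The eigenvalues of $A$ on the unit circle need not be semi-simple.
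\end{corollary}

\begin{proof}
Theorem~\ref{t:main}, applied with $U/\kappa$, gives $\EE c_t\le\kappa\Phi(U/\kappa)$ for all $t$. This is finite by Lemma~\ref{l:basic}(b). Finally, $Q\succ0$ and the filter error has constant covariance.
\end{proof}

\section{Example}\label{s:example}

Consider the fully measured plant
\[
x^{(1)}_{t+1}=\alpha x^{(1)}_t+w^{(1)}_t,\qquad x^{(2)}_{t+1}=x^{(1)}_t-u_t,
\]
with $0\le\alpha<1$, $w^{(1)}_t\sim N(0,1-\alpha^2)$, $Q=\operatorname{diag}(q,1)$ and $R=0$. The input has to track a signal whose stationary variance is one.

\emph{The Gaussian factor cannot be replaced by a constant.} Take $\alpha=0$ and $p_s=p_c=1$. Clipping $x^{(1)}_t$ to $[-U,U]$ is optimal, so $J^*(U)=q+\psi(U)$. Also $a(r,0)=q+r/(1+r)$, which gives $L(\sigma,0)=q+(1-\sigma)_+^2$. For any $\beta>0$ and $U\ge\beta$, the ratio $J^*(U)/L(U/\beta,0)=1+\psi(U)/q$ is unbounded as $q\to0$.

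\emph{The buffer cannot be emptied with a fixed period.} Fix $p_s$ and $p_c<1$. Applying $\alpha^{\Delta_t}x^{(1)}_{t-\Delta_t}$, clipped to $[-U,U]$, shows that
\[
J^*(U)\le q+\psi(U)+\EE[1-\alpha^{2\Delta}].
\]
This tends to zero as $q\to0$, $\alpha\to1$ and $U\to\infty$. The protocol (TP) of \cite{MCQ} empties the buffer every $N_r$ slots, and applies zero if the next packet is lost. In each such slot the mean-square tracking error tends to one. So that protocol costs at least $(1-p_c)/N_r$, whatever the policy and the actuator size. For fixed $N_r$ it cannot attain the guarantee of either theorem.

\section{Epilogue}\label{s:epi}

Up to constants fixed by the dimensions, a hard input bound costs as much as a Gaussian mixture of variance bounds, and two buffered erasure channels cost as much as a mixture of constant delays. The constant $\kappa$ inherits the size of $\kappa_0$, which we have not estimated and which is presumably very large. We do not know whether $\kappa$ can be polynomial in $d$ and $m$. Remark~\ref{r:explicit} comes within a doubly logarithmic factor of this for Schur stable plants and perfect channels. Finite buffers, unacknowledged packets and non-Gaussian noise are not covered.

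\appendix
\section{Appendix}

We use two facts from \cite[Chapter 2]{BCR}. A projection of a semialgebraic set is semialgebraic (Tarski--Seidenberg). A semialgebraic function of $r$ that tends to zero as $r\to\infty$ is $O(r^{-\beta})$ for some $\beta>0$. They apply to $P_r$ because it is the unique positive definite solution of a rational equation.

\begin{proof}[Proof of Lemma~\ref{l:basic}]
(a) By \eqref{e:a} it suffices to show that $\Sigma_{24D}\preceq\vartheta\Sigma_D$. Put $h=\lfloor D/d\rfloor\ge D/(2d)$. Every $n<24D$ can be written as $n=ih+j$ with $i<48d$ and $j<h$. The Cayley--Hamilton theorem for $A^h$ gives $A^{ih}=\sum_{l<d}\mu_{il}A^{lh}$. The coefficients of the characteristic polynomial of $A^h$ have modulus at most $2^d$, so $\sum_{i,l}\mu_{il}^2\le\vartheta$ for some $\vartheta\ge1$ depending only on $d$. For any vector $y$, the Cauchy--Schwarz inequality gives
\[
\norm{(A^{ih+j})\T y}_\Sigma^2\le\Bigl(\sum_{l<d}\mu_{il}^2\Bigr)\sum_{l<d}\norm{(A^{lh+j})\T y}_\Sigma^2 .
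\]
Sum over $i$ and $j$, and note that the numbers $lh+j$ are distinct and smaller than $D$.

(b) Letting $r\to0$ in \eqref{e:L} gives $L\ge\tr(Q\Sigma)>0$. Under (A1), the Riccati solution with weights $(\epsilon I,I)$ tends to zero as $\epsilon\to0$ \cite{LSS}. The matrix $P_r/r$ is the solution with weights $(Q/r,I+R/r)$, so by monotonicity in the weights it tends to zero as $r\to\infty$. Hence $\tr P_r=O(r^{1-\beta})$ for some $\beta\in(0,1)$. Therefore $a(r,D)\le M(1+D)^{2d}(1+r^{1-\beta})$, with $M$ depending on the plant. Maximizing over $r$ bounds $L(\sigma,D)$ by a polynomial in $D$ and $1/\sigma$. Both $g$ and $\Delta$ have all moments.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:route}]
In (a) and (b) we consider one layer and drop its index.

(a) Since $A^D\Sigma(A^D)\T\preceq\Gamma$, the vector $A^De_t$ lies in the range of $\Gamma$ almost surely. Since $A_r\Gamma A_r\T\preceq\Gamma$, we have $A_r\Gamma^{1/2}=\Gamma^{1/2}W$ with $\norm{W}\le1$. So $A_r$ preserves that range and does not increase $|\cdot|$. A step at which the layer receives $e_t$ ends with $|\xi_t|\le4\sqrt{d+\lambda}$, by \eqref{e:test}. Any other step does not increase $|\xi_t|$. Now use $\norm{K_r\xi}\le\sqrt v\,|\xi|$ and sum over the layers.

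(b) Condition on the channel variables. Given also $e_0,\dots,e_{t-1}$, the indicator $\chi_t$ is an even function of $e_t$. For every vector $\mu$, the conditional mean of $\exp(\chi_t\mu\T e_t)$ is therefore that of $\cosh(\chi_t\mu\T e_t)$, which is at most $\exp(\norm{\mu}_\Sigma^2/2)$. Iterating gives
\[
\EE\exp(\mu\T y)\le\exp(\norm{\mu}_\Gamma^2/2)\qquad\text{for }y=A_r\xi_{t-1},
\]
and the same holds for $y=A^De_t$. Let $\tilde y$ be the shortest solution of $\Gamma^{1/2}\tilde y=y$, and let $z\sim N(0,I_d)$ be independent of it. Then
\[
\EE e^{|y|^2/4}=\EE e^{z\T\tilde y/\sqrt2}\le\EE e^{\norm{z}^2/4}=2^{d/2}.
\]
The two choices of $y$ are independent, so Markov's inequality gives $\PP(F_t)\le2^de^{-2(d+\lambda)}\le e^{-\lambda}$. By the Cauchy--Schwarz inequality,
\[
\EE[(\mu\T e_t)^2\mathbf 1_{F_t}]\le\sqrt3\,\norm{\mu}_\Sigma^2\,2^{d/2}e^{-d-\lambda}\le e^{-\lambda}\norm{\mu}_\Sigma^2 .
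\]

(c) By \eqref{e:filter}, \eqref{e:policy} and linearity,
\[
\hat x_t=\sum_i\Bigl[\xi^i_{t-D_i}+\sum_{n<D_i}\chi^i_{t-n}A^ne_{t-n}\Bigr],
\]
where terms with negative time index are zero. So $(\hat x_t,u_t)=\sum_i\sum_{j\le t}\Psi^i_{t-j}\chi^i_je_j$, where the deterministic matrices $\Psi^i_n$ form the impulse response of layer $i$. They satisfy
\[
\sum_{n\ge0}\tr\bigl(\operatorname{diag}(Q,R)\,\Psi^i_n\Sigma(\Psi^i_n)\T\bigr)=J_i .
\]
The vectors $\chi^i_je_j$ are pairwise uncorrelated. For different $j$ this follows from evenness, and for equal $j$ from $\chi^i_j\chi^{i'}_j=0$. The bound follows for finite partial sums, and then in general by Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:converse}]
Write $P,K,H,a$ for $P_r,K_r,H_r,a(r,D)$. Fix a $U$-admissible strategy with finite average cost $J$. For $\eta\in\R^d$ put $\eta_n:=A_r^n\eta$ and
\[
f_n:=\bigl(Q^{1/2}\eta_n,\ R^{1/2}K\eta_n,\ \sqrt r\,K\eta_n\bigr),\qquad
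z_t:=\bigl(Q^{1/2}\hat x_t,\ R^{1/2}u_t,\ \sqrt r\,u_t\bigr).
\]

\emph{Step 1: an identity satisfied by every strategy.} By \eqref{e:filter} and the first line of \eqref{e:ric},
\[
\eta_n\T P\hat x_{t+n}-\eta_{n+1}\T P(\hat x_{t+n+1}-e_{t+n+1})=f_n\T z_{t+n}.
\]
The vectors $\eta_n$ decay exponentially, while $\EE\norm{\hat x_{t+n}}^2$ grows at most polynomially. Summing over $n$ gives
\begin{equation}\label{e:identity}
Y_t:=\eta\T P\hat x_t+\sum_{n\ge1}\eta_n\T Pe_{t+n}=\sum_{n\ge0}f_n\T z_{t+n}.
\end{equation}

Let $t\ge D$. Let $\mathcal G$ be generated by the channel variables, the randomization and $(\iota_j)_{j<t-D}$. The event $\{\Delta_{t-1}\ge D\}$ belongs to $\mathcal G$ and has probability $S(D)$. On it, $u_0,\dots,u_{t-1}$ are $\mathcal G$-measurable, and hence so is $\hat x_t-\sum_{j=0}^DA^je_{t-j}$. On this event, $Y_t$ is therefore a $\mathcal G$-measurable variable plus a centred Gaussian variable independent of $\mathcal G$, with variance
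\[
V(\eta):=\eta\T PA\Sigma_DA\T P\eta+\sum_{n\ge0}\eta_n\T P\Sigma P\eta_n .
\]

\emph{Step 2: an $\ell^1$ estimate, as in \cite{BD}.} Put $W(\eta):=\sum_{n\ge0}\norm{\eta_n}_P^2$, and let $\mathcal H$ be the block Hankel operator with blocks $f_{i+j}$, $i,j\ge0$. Its $j$th column is the image of $\eta_j$ under a fixed linear map, and has squared norm $\norm{\eta_j}_P^2$ by \eqref{e:ric}. So $\mathcal H$ has rank at most $d$ and nuclear norm at most $\sqrt{dW(\eta)}$.

For $l\in\{0,1\}$, pair the $j$th column with a unit vector supported in block $j+l$ and parallel to $f_{2j+l}$. These unit vectors are orthonormal, so $\sum_j\norm{f_{2j+l}}$ is at most the nuclear norm. Hence
\begin{equation}\label{e:l1}
\sum_{n\ge0}\norm{f_n}\le2\sqrt{d\,W(\eta)} .
\end{equation}

\emph{Step 3: choice of $\eta$.} By \eqref{e:ric}, $P^{1/2}A_rP^{-1/2}$ has norm less than one, so $\Omega:=P^{-1}-A_rP^{-1}A_r\T\succ0$. Draw $\eta\sim N(0,\Omega)$. Then $\sum_n\EE\,\eta_n\eta_n\T=P^{-1}$, which gives
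\[
\EE W(\eta)=d,\qquad \EE V(\eta)=\tr(A\T P\Omega PA\,\Sigma_D)+\tr(P\Sigma).
\]
By \eqref{e:ric} and $Q\preceq P$,
\[
A\T P\Omega PA=A\T PA-(P-Q)P^{-1}(P-Q)=K\T HK+Q-QP^{-1}Q\succeq K\T HK .
\]
Thus $\EE V(\eta)\ge a$ by \eqref{e:a}, and some $\eta\ne0$ has $V(\eta)\ge aW(\eta)/d$. Fix this $\eta$ and scale it so that $\sum_n\norm{f_n}=1$. Then \eqref{e:l1} gives $V(\eta)\ge a/(4d^2)$.

\emph{Step 4: conclusion.} We have $\norm{z_t}\le\sqrt{c_t}+\sqrt{rm}\,U$. So \eqref{e:identity} and Jensen's inequality give
\[
\bigl(|Y_t|-\sqrt{rm}\,U\bigr)_+^2\le\sum_{n\ge0}\norm{f_n}\,c_{t+n}.
\]
The left side is an even convex function of $Y_t$. The mean of such a function of a centred Gaussian variable does not decrease when the variable is shifted or its variance is increased. By Steps 1 and 3, $\sum_n\norm{f_n}\,\EE c_{t+n}$ is therefore at least the right side of \eqref{e:converse}, for every $t\ge D$.

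Now average over $t$. For each $n$, the average $T^{-1}\sum_{t<T}\EE c_{t+n}$ has upper limit $J$, and it is $O(1+n)$ uniformly in $T$. Since $\norm{f_n}$ decays exponentially, the reverse Fatou lemma gives \eqref{e:converse}.

For \eqref{e:converse2}, put $\sigma=2d\sqrt m\,U/\ell$. Only those $r$ with $a>r\sigma^2$ matter in \eqref{e:L}. For them $\sqrt{rm}\,U<\ell\sqrt a/(2d)$, so \eqref{e:converse} gives $J^*(U)\ge S(D)\,a\,\psi(\ell)/(4d^2)$. Apply \eqref{e:gauss}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:three}]
For $x\ne0$ put $h_x(r):=x\T P_rx/r$. This function is positive and nonincreasing, and $rh_x(r)$ is nondecreasing. It is real analytic by the implicit function theorem, because $A_r$ is Schur stable.

\emph{Step 1: algebraic equations of bounded degree.} The set of all $(A,B,Q,R,x,r,h)$ with $h=h_x(r)$ is semialgebraic. It is therefore described by the signs of a finite list of polynomials that depends only on $d$ and $m$. Fix $(A,B,Q,R,x)$ and discard the polynomials that become identically zero. At every point of the graph of $h_x$ one of the others vanishes, since otherwise the graph would have an interior point. So their product vanishes on the graph, and by analyticity so does one of its irreducible factors. We obtain an irreducible polynomial $F_x$ with $F_x(r,h_x(r))=0$ for all $r>0$. It has positive degree in $h$, and total degree at most some $N=N(d,m)$.

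\emph{Step 2: the partition.} By polarization, every $h_x$ is a linear combination of at most $d^2$ fixed functions $h_{x_l}$. Regard each $F_{x_l}$ as a polynomial in $h$, and collect the moduli of the nonzero complex roots of its leading coefficient and of its discriminant. The number of these moduli is bounded in terms of $d$ and $m$. Our partition consists of these points and the open intervals that they leave.

Let $(\alpha,\beta)$ be one of the open intervals. Over the annulus $\alpha<|r|<\beta$, the roots of $F_{x_l}(r,\cdot)$ form an unbranched covering with at most $N$ sheets. The order of its monodromy divides $n:=N!$. So each $h_{x_l}(\zeta^n)$ extends to a holomorphic function on $\alpha<|\zeta|^n<\beta$. By linearity, for every $x$ the function $h_x(\zeta^n)$ has such an extension $\varphi(\zeta)=\sum_{j\in\mathbb Z}\varphi_j\zeta^j$. By the identity theorem, $F_x(\zeta^n,\varphi(\zeta))=0$.

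\emph{Step 3: bounds on circles.} We claim that there is $M=M(N)\ge1$ such that every interval $[\varrho_0,M\varrho_0]\subset(\alpha,\beta)$ contains a $\varrho$ with
\begin{equation}\label{e:circle}
|\varphi(\zeta)|\le M\,h_x(\varrho)\qquad\text{whenever }|\zeta|^n=\varrho .
\end{equation}
Write $F_x=\sum_jp_j(r)h^j$, omitting the $p_j$ that are zero. The $p_j$ have at most $N(N+1)$ roots in total. If $M>4^{N(N+1)}$, we can choose $\varrho$ that differs from the modulus of each root by a factor of at least $2$. On $|r|=\varrho$, each $|p_j(r)|$ is then within a factor $3^N$ of $|p_j(\varrho)|>0$.

The terms $p_j(\zeta^n)\varphi(\zeta)^j$ sum to zero. Where $\varphi(\zeta)\ne0$, the two largest of them thus have moduli within a factor $N$ of each other. So for some $i\ne j$, the numbers $|p_i(\varrho)||\varphi(\zeta)|^i$ and $|p_j(\varrho)||\varphi(\zeta)|^j$ are within a factor $N9^N$. On the circle, $\log|\varphi|$ is therefore either $-\infty$ or in a fixed union of at most $N^2$ intervals, each of length at most $2\log(N9^N)$. The circle is connected and $\varphi(\varrho^{1/n})=h_x(\varrho)>0$. Hence $\log|\varphi|$ varies on it by at most $2N^2\log(N9^N)$, which proves the claim.

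\emph{Step 4: conclusion.} Put $\gamma=1/n$, and let $r_1\le r\le r_2$ lie in $(\alpha,\beta)$. If $r_2\le2Mr$, then $h_x(r)\le2Mh_x(r_2)$. If $r\le2Mr_1$, then $h_x(r)\le h_x(r_1)\le2M(r_1/r)^\gamma h_x(r_1)$.

Otherwise, choose $\varrho_1\in[r_1,Mr_1]$ and $\varrho_2\in[r_2/M,r_2]$ satisfying \eqref{e:circle}. Then $2\varrho_1\le r\le\varrho_2/2$, and Cauchy's estimates for the $\varphi_j$ give
\begin{align*}
h_x(r)&\le Mh_x(\varrho_2)\sum_{j\ge0}\Bigl(\frac r{\varrho_2}\Bigr)^{j\gamma}+Mh_x(\varrho_1)\sum_{j\ge1}\Bigl(\frac{\varrho_1}r\Bigr)^{j\gamma}\\
&\le\frac{M^2}{1-2^{-\gamma}}\Bigl[h_x(r_2)+\Bigl(\frac{r_1}r\Bigr)^\gamma h_x(r_1)\Bigr].
\end{align*}
Neither the partition nor the constants depend on $x$, so the matrix inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Since $\Phi$ is nonincreasing, it suffices to prove each bound with its own constants and take the largest.

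\emph{Lower bound.} Put $D'=D$ for $D<2d$, and $D'=\lfloor D/2\rfloor$ otherwise. By Lemma~\ref{l:basic}(a), $L(\sqrt\vartheta\,\sigma,D)\le\vartheta L(\sigma,D')$. Applying \eqref{e:converse2} with $\ell=(1+|g|)/2$ gives
\[
\Phi\bigl(4d\sqrt{m\vartheta}\,U\bigr)\le12d^2\vartheta\,J^*(U)\;\EE e^{(1+|g|)^2/4}\sum_{D:\,S(D)>0}\frac{S(D)-S(D+1)}{S(D')} .
\]
The Gaussian expectation is a finite absolute constant. The terms with $D<2d$ sum to at most $2d$. For $D\ge2d$, \eqref{e:sub} gives $S(D')\ge\sqrt{S(D)}$, so the $D$th term is at most $2\bigl(\sqrt{S(D)}-\sqrt{S(D+1)}\bigr)$. The whole sum is thus at most $2d+2$.

\emph{Upper bound, Step 1: the layers.} By monotonicity of $L$ and \eqref{e:gauss}, for $\ell\ge1$,
\[
\Phi(U)\ge\PP(|g|\ge\ell-1)\,S(D)\,L(U/\ell,D)\ge e^{-\ell^2}S(D)\,L(U/\ell,D).
\]
Taking $\ell=2^k$, we obtain for all $r>0$, $k\ge0$ and $D$ with $S(D)>0$,
\begin{equation}\label{e:markov}
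a(r,D)\le e^{4^k}\Phi(U)/S(D)+4^{-k}rU^2 .
\end{equation}

Say that $e_t$ has \emph{class} $b=\min\{\delta_t,d\}$. Class $b$ has probability at most $S(b)$, and we consider only classes with $S(b)>0$. Class $b$ uses the list of layers $(b,0),(b,1),\dots$, with
\[
r_{b,k}:=\frac{e^{3\cdot4^k}\,\Phi(U)}{S(b)\,U^2},\qquad
\lambda_{b,k}:=12\cdot4^k,\qquad
D_{b,k}:=\begin{cases}b,&b<d,\\ 24n_k,&b=d.\end{cases}
\]
Here $n_k\ge d$ is the largest $n$ with $S(n)\ge S(d)e^{-4^k}$. Thus $S(2n_k)<S(d)e^{-4^k}$, and \eqref{e:sub} gives
\begin{equation}\label{e:delays}
S(24n_k)\le S(d)\,e^{-12\cdot4^k},\qquad n_k\le n_{k+1}\le8n_k .
\end{equation}
For $b<d$, apply \eqref{e:markov} with $D=b$. For $b=d$, apply it with $D=n_k$ and use Lemma~\ref{l:basic}(a). In both cases
\[
a(r,D_{b,k})\le\vartheta e^{2\cdot4^k}\Phi(U)/S(b)+\vartheta4^{-k}rU^2 .
\]
Write $G(r,D):=a(r,D)/r$. Taking $r=r_{b,k}$ and using \eqref{e:split}, we get
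\begin{equation}\label{e:layer}
v_{b,k}\le G(r_{b,k},D_{b,k})\le2\vartheta4^{-k}U^2,\qquad
J_{b,k}\le\frac{2\vartheta\,e^{3\cdot4^k}}{4^kS(b)}\,\Phi(U).
\end{equation}

\emph{Step 2: the cost.} Let $k\ge1$. An innovation of class $b$ gets past layer $(b,k-1)$ only if $\delta_t>D_{b,k-1}$ or the test of that layer fails. The first event is impossible for $b<d$, and is bounded by \eqref{e:delays} for $b=d$. The second is bounded by Lemma~\ref{l:route}(b). Both probabilities tend to zero with $k$, so every innovation is almost surely routed. Since $e_t$ is independent of the channels, Lemma~\ref{l:route}(c) applies with
\begin{equation}\label{e:pi}
\pi_{b,0}=S(b),\qquad \pi_{b,k}=2S(b)e^{-12\cdot4^{k-1}}=2S(b)e^{-3\cdot4^k}\quad(k\ge1).
\end{equation}
With \eqref{e:layer} this gives $\EE c_t\le2\vartheta(d+1)(e^3+\tfrac23)\Phi(U)\le42\vartheta(d+1)\Phi(U)$.

\emph{Step 3: the input bound.} By Lemma~\ref{l:route}(a),
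\[
\norm{u_t}\le4\sqrt{d+12}\,\sum_{b,k}2^k\sqrt{v_{b,k}} .
\]
Fix $b$ and drop it from the notation. By the first form of \eqref{e:a}, the inequality of Lemma~\ref{l:three} also holds with $G(\cdot,D)$ in place of $P_r/r$, for every $D$ and with the same partition. For the term $\tr(Q\Sigma_D)/r$ this is because $1/r\le(r_1/r)^\gamma/r_1$.

The multipliers $r_k$ increase, so the partition divides the indices $k$ into at most $\kappa_0$ blocks of consecutive integers. Let $k-1$, $k$ and $k'\ge k$ lie in one block. Then
\[
v_k\le G(r_k,D_k)\le\kappa_0\bigl[G(r_{k'},D_k)+(r_{k-1}/r_k)^\gamma\,G(r_{k-1},D_k)\bigr].
\]
Here $r_{k-1}/r_k\le e^{-2\cdot4^k}$, and $G(r_{k'},D_k)\le G(r_{k'},D_{k'})$ by monotonicity. Also $G(r_{k-1},D_k)\le\vartheta\,G(r_{k-1},D_{k-1})$. This is trivial for $b<d$, and follows from \eqref{e:delays} and Lemma~\ref{l:basic}(a) for $b=d$. So \eqref{e:layer} gives
\[
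2^k\sqrt{v_k}\le\sqrt{8\kappa_0}\,\vartheta\,U\bigl(2^{k-k'}+e^{-\gamma4^k}\bigr).
\]
Take $k'$ to be the last index of the block, or let $k'\to\infty$ if the block is infinite. The first index of the block contributes at most $\sqrt{2\vartheta}\,U$, by \eqref{e:layer}. The sum of $2^k\sqrt{v_k}$ over the block is therefore at most
\[
\sqrt{8\kappa_0}\,\vartheta\,U\Bigl(3+\sum_{k\ge0}e^{-\gamma4^k}\Bigr).
\]
There are at most $(d+1)\kappa_0$ blocks over all classes. Hence $\norm{u_t}\le\kappa U$ with $\kappa=\kappa(d,m)$. Replacing $U$ by $U/\kappa$ gives the upper bound on $J^*$.
\end{proof}

\begin{remark}\label{r:explicit}
If $A$ is Schur stable and $p_s=p_c=1$, Lemma~\ref{l:three} can be avoided. Only class $0$ occurs, and we may take $\vartheta=1$. By \eqref{e:converse2}, inequality \eqref{e:markov} holds with $U$ replaced by $U':=2d\sqrt m\,U$ and $\Phi(U)$ replaced by $\sup_{\ell\ge1}e^{-\ell^2}L(U'/\ell,0)\le12d^2J^*(U)$. Keep the first $k_0\ge1$ layers, and leave uncontrolled the innovations that all of them refuse. If $J_{\rm ol}$ is the cost of zero input, the same estimates give
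\[
\norm{u_t}\le20\bigl(\sqrt d+k_0\bigr)U',\qquad \EE c_t\le504\,d^2J^*(U)+e^{-3\cdot4^{k_0}}J_{\rm ol}.
\]
So cost $O(d^2)J^*(U)$ is attained with an actuator larger by the factor
\[
O\Bigl(d\sqrt m\,\bigl(\sqrt d+\log\log(10J_{\rm ol}/J^*(U))\bigr)\Bigr),
\]
with absolute implied constants.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:eps}]
We first record the usual variance relaxation. For any $U$-admissible strategy with finite average cost, completing the square gives
\[
\EE c_t+r\EE\norm{u_t}^2=\EE\norm{\hat x_t}_{P_r}^2-\EE\norm{\hat x_{t+1}}_{P_r}^2+\tr(P_r\Sigma)+\EE\norm{u_t-K_r\hat x_t}_{H_r}^2 .
\]
The inputs up to time $t$ do not depend on the innovations after time $t-\Delta_t$. So the last term is at least $\EE\tr(K_r\T H_rK_r\Sigma_{\min\{\Delta,t+1\}})$. Also $\liminf_T\EE\norm{\hat x_T}^2/T=0$, because $Q\succ0$. Averaging over $t$ gives $J^*(U)\ge\EE a(r,\Delta)-rmU^2$. Together with Theorem~\ref{t:main}, this shows that
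\[
\underline J:=\max\Bigl\{\kappa^{-1}\Phi(\kappa U),\ \sup_{r>0}\bigl[\EE a(r,\Delta)-rmU^2\bigr]\Bigr\}
\]
lies in $(0,J^*(U)]$. Fix $r=\varepsilon\underline J/(2mU^2)$. Then
\begin{equation}\label{e:front}
\EE a(r,\Delta)\le(1+\varepsilon/2)\underline J .
\end{equation}

Take the layers $(b,k)$ from the proof of Theorem~\ref{t:main}, built with $\kappa U$ in place of $U$. Their contribution to the input bound is at most $\kappa^2U$. Let $\tau\in(0,1)$, and choose $D_0$ with $S(D_0)\le\tau/2$. For each $D<D_0$ with $\PP(\Delta=D)>0$, add a front layer with multiplier $r$, delay $D$ and tolerance $\log(2/\tau)$. Place it at the head of the list used when $\delta_t=D$.

In Lemma~\ref{l:route}(c), this front layer has weight $\PP(\Delta=D)$. By \eqref{e:split} and \eqref{e:front}, the front layers together cost at most $(1+\varepsilon/2)\underline J$. For the layers $(b,k)$, the weights \eqref{e:pi} remain valid. So does the weight $\tau$, by Lemma~\ref{l:route}(b) and the choice of $D_0$. By \eqref{e:layer} and $\Phi(\kappa U)\le\kappa\underline J$, these layers cost at most
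\[
2\vartheta\kappa\,\underline J\,\sum_{b,k}\min\{\pi_{b,k},\tau\}\,\frac{e^{3\cdot4^k}}{4^kS(b)} .
\]
The series depends only on $\tau$, $d$ and $S$, and it tends to zero with $\tau$ by dominated convergence. Choose $\tau=\tau(\varepsilon,d,m,p_s,p_c)$ so that this cost is at most $\varepsilon\underline J/2$. Then $\EE c_t\le(1+\varepsilon)J^*(U)$ for all $t$.

Finally, by \eqref{e:split} and \eqref{e:front}, the front layer with delay $D$ has input variance at most
\[
\frac{a(r,D)}{r}\le\frac{(1+2/\varepsilon)\,mU^2}{\PP(\Delta=D)} .
\]
There are at most $D_0$ front layers. Lemma~\ref{l:route}(a) therefore gives $\norm{u_t}\le\kappa_\varepsilon U$, with $\kappa_\varepsilon$ depending only on $\varepsilon,d,m,p_s$ and $p_c$.
\end{proof}

\end{document}
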